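# Long-History PCA with Z-Score Feedback: The Exact Order of Second-Order Risk in a Gaussian Dynamic Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much history is needed to forecast the volatility of arbitrarily optimized portfolios. The setting is a Gaussian factor model with $N$ stocks, $T\le N$ days of history, a bounded number of factors of any strength, uncorrelated idiosyncratic returns and bounded volatilities. Loadings and idiosyncratic volatilities make predictable daily moves of Frobenius size $\eta_1$ and unpredictable moves of size $\eta_2$. The corresponding moves of factor variances are $O(1/T)$ and $\eta_2$. We measure second-order risk by the mean squared deviation from one of the ratio of actual to predicted volatility over the next $T$ days. Its minimax value, with the worst case taken over markets and portfolio rules, has exact order

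$$\sqrt N/T+N^{1/6}\eta_1^{2/3}+\eta_2$$

whenever this quantity is small. The rate is attained by Long-History PCA with a daily rank-one correction driven by the investor's realized Z-score. The lower bound holds even for a known rule that uses only past returns. Without drift, $T\gg\sqrt N$ is therefore necessary and sufficient to remove second-order risk. Any model that ignores the portfolios held needs $T\gg N$ in the worst case.

**Keywords**— Factor Model, Long-History PCA, Second Order Risk, Weak Loadings, Minimax Rate

## 1 Introduction

An optimizer is drawn to the portfolios whose risk has been underestimated. The resulting second-order risk (SOR; Shepard, 2009) is summarized by the volatility ratio (VR), which is actual volatility divided by predicted volatility. Anderson, Kim and Ryu (2025), henceforth ARK, find that the problem shrinks when principal component analysis (PCA) uses six years of daily returns instead of one, even though loadings are weak and change over time. Their Long-History PCA (LH-PCA) lowers the bias statistic of the U.S. global minimum variance portfolio (GMVP) from 3.76 to 2.84. The ideal value is one.

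This finding raises three questions. Can the remaining bias be removed, whichever optimizer uses the model? How long a history does that take? How much drift in the loadings can be tolerated? ARK's consistency theorem concerns an average error across matrix entries, which does not control the VR.

We answer these questions for the Gaussian dynamic factor model of Section 4.1. It has $T\le N$ days of history, a bounded number of factors, diagonal idiosyncratic covariance, bounded volatilities, and factor variances with predictable daily changes of order $1/T$. Factor strengths are unrestricted. Let $\eta_1$ and $\eta_2$ be the sizes of the predictable and unpredictable daily parameter changes. The best possible worst-case mean of $(\mathrm{VR}-1)^2$ over the next $T$ days has order

$$\mathcal R=\frac{\sqrt N}{T}+N^{1/6}\eta_1^{2/3}+\eta_2, \tag{1}$$

provided $\mathcal R$ is below a constant. The upper and lower bounds match without logarithmic factors. The worst case includes long-only and other constrained optimizers, high-turnover strategies, and investors who know the true covariance matrix.

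The optimal method combines a long history with feedback. Without drift, LH-PCA leaves an error of order $N/T$ in Stein's loss, and an optimizer can exploit that error day after day. We correct the model each evening in the direction of the portfolio that was held. An exact identity then shows that every exploitation uses up part of the error. This reduces $N/T$ to $\sqrt N/T$. No method based on returns alone can do the same against all investors.

The result also identifies the kind of instability that limits a long history. With feedback, martingale drift in the loadings is no reason to shorten the window. A predictable trend caps the useful history at about $(N/\eta_1^2)^{1/3}$ days.

Our contribution is theoretical. The guarantees are averages over days, the constants are not optimized, and we report no simulations or empirical results.

## 2 Related literature

For the sample covariance matrix with $T>N$, the volatility of an optimized portfolio is understated by a factor near $1-N/T$ (Shepard, 2009; El Karoui, 2010). Shepard also observes that the right forecast depends on the strategy that produced the portfolio. In latent factor models, Ding et al. (2021) study the minimum variance portfolio and its risk, and Goldberg et al. (2022) correct the leading eigenvector for that portfolio.

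The closest work on optimization bias is Gurdogan and Shkolnik (2024). They extend the eigenvector correction to a known number of strong, static factors and a given quadratic program. They leave open inequality constraints, weaker factors, a misspecified number of factors, and convergence rates. Our bound covers these cases, but it uses a growing history and feedback, whereas they keep the sample size fixed.

Bates et al. (2013) and Bai and Ng (2023) establish the consistency of PCA under unstable and weak loadings, respectively. Bienstock et al. (2019) obtain a cube-root rate for tracking a drifting principal subspace. Tzikas et al. (2026) refine a given risk model using recent returns. In practice, bias statistics are already used to rescale risk models (Menchero et al., 2011). These studies do not bound the VR of arbitrary optimizers.

Our tools come partly from other fields. The trace minus log-determinant potential appears in Byrd and Nocedal (1989), and its rank-one online updates appear in Davis et al. (2007). Repairing a model on the queries that it answers badly is the principle behind Hardt and Rothblum (2010) and Hébert-Johnson et al. (2018). Mixing toward a reference model in order to follow a moving target goes back to Herbster and Warmuth (1998).

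Square-root laws also arise in adaptive data analysis (Wang et al., 2016; Marchant and Rubinstein, 2024). There the root is taken of the number of queries and the analyst cannot see the sample, whereas stock returns are public. Our lower bound borrows from Elder (2016) the idea of using an error-correcting code to create posterior uncertainty. To our knowledge, the rate (1) and its attainment under weak and drifting loadings are new.

## 3 Problem Formulation

We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|$ for the spectral or Euclidean norm, and $\mathbf 1$ for the vector of ones. The volatility of a portfolio $\omega$ under a covariance matrix $S$ is $\sigma(\omega,S)=\sqrt{\omega^\top S\omega}$. The positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they depend only on the volatility bound $M$ of Definition 2.

### 3.1 Preliminaries

Days $1,\dots,T$ form the history and days $T+1,\dots,2T$ form the testing period. Three things happen on each test day $t$.

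1. A *risk model* publishes $\hat\Sigma_t\succ0$, computed from earlier returns and earlier portfolios, possibly with randomization.
2. A *portfolio rule* chooses $\omega_t\ne0$.
3. The return vector $X_t\in\mathbb R^N$ is realized, with conditional covariance matrix $\Sigma_t$.

The volatility ratio and the Z-score are

$$\mathrm{VR}_t=\frac{\sigma(\omega_t,\Sigma_t)}{\sigma(\omega_t,\hat\Sigma_t)},\qquad z_t=\frac{\omega_t^\top X_t}{\sigma(\omega_t,\hat\Sigma_t)}.$$

### 3.2 Measures of the SOR bias

Our criterion is

$$\mathrm{SOR}=\frac1T\sum_{t=T+1}^{2T}\mathbf E(\mathrm{VR}_t-1)^2. \tag{2}$$

Overprediction on some days cannot offset underprediction on others.

**Remark 1** (Relation to the bias statistic). *We have $z_t=\mathrm{VR}_t\,z_t^\circ$, where $z_t^\circ$ is the Z-score under the true $\Sigma_t$. Hence (2) is the average of $\mathbf E(z_t-z_t^\circ)^2$. By the triangle inequality, the bias statistic $(T^{-1}\sum z_t^2)^{1/2}$ is within $\sqrt{\mathrm{SOR}}$ of that of a perfect model, in root mean square.*

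ARK's matrix criterion $\|\hat\Sigma^{-1}-\Sigma^{-1}\|_F/N$ is too weak for our purpose. For $\Sigma=\mathbf I+\mathbf 1\mathbf 1^\top$ and $\hat\Sigma=\mathbf I$ it is below $1/N$, yet the estimated GMVP has $\mathrm{VR}=\sqrt{N+1}$. We measure matrix error by Stein's loss,

$$L(\Sigma,S)=\operatorname{tr}(S^{-1}\Sigma)-\log\det(S^{-1}\Sigma)-N.$$

This is twice the Kullback–Leibler divergence of $\mathcal N(0,\Sigma)$ from $\mathcal N(0,S)$. It is nonnegative and convex in $S^{-1}$. We use the same notation in other dimensions.

## 4 A Dynamic Factor Model with Loadings of Any Strength

### 4.1 Econometric Framework and Assumptions

**Definition 2** (A Gaussian dynamic factor model). *Returns are generated by*

$$X_t=\Lambda_t\mu_tf_t+\nu_t\varepsilon_t,\qquad\text{so that}\qquad \Sigma_t=\Lambda_t\mu_t^2\Lambda_t^\top+\nu_t^2.$$

*The loadings $\Lambda_t\in\mathbb R^{N\times r}$ are square integrable. The volatility matrices $\mu_t\in\mathbb R^{r\times r}$ and $\nu_t\in\mathbb R^{N\times N}$ are diagonal, with diagonal entries in $[1,M]$. The shocks $f_t$ and $\varepsilon_t$ have standard normal entries, independent across coordinates and days. The process $\theta_t=[\Lambda_t,\nu_t]$, the process $\mu_t$ and the shocks are mutually independent.*

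The lower bound on $\mu_t$ fixes the scale of the loadings. The lower bound on $\nu_t$ means that returns are measured in units of a known floor on idiosyncratic volatility. Let $\mathbf E_t$ denote expectation given the parameters up to day $t$.

**Assumption 3** (Parameter dynamics). *The following hold for all $t$.*

*A. (Loadings and idiosyncratic volatilities):*

$$\mathbf E\|\mathbf E_t\theta_{t+1}-\theta_t\|_F^2\le\eta_1^2,\qquad \mathbf E\|\theta_{t+1}-\mathbf E_t\theta_{t+1}\|_F^2\le\eta_2^2.$$

*B. (Factor variances):*

$$\|\mathbf E_t\mu_{t+1}^2-\mu_t^2\|\le\zeta\ \text{ a.s.},\qquad \mathbf E\|\mu_{t+1}^2-\mathbf E_t\mu_{t+1}^2\|_F^2\le\eta_2^2.$$

There is no condition on the size, rank or eigenvalue gaps of $\Lambda_t$. Factors may be broad, narrow, or too weak to detect. The dynamics may include trends, random walks, mean reversion and randomly timed breaks.

In other respects the model is narrower than ARK's. Shocks are Gaussian, idiosyncratic returns are uncorrelated, and volatility changes are restricted. In particular, a simultaneous move in all idiosyncratic volatilities is charged at its full Frobenius size.

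A portfolio rule may be any measurable function of the parameters up to day $t$, the shocks before day $t$, and auxiliary randomness that is independent of the market. It may therefore use $\hat\Sigma_t$, all past returns, and $\Sigma_t$ itself. We denote this information by $\mathcal G_t$.

### 4.2 Long-History PCA with Z-Score Feedback

The method has three horizons: a PCA window $T_L$, a memory $T_M$ for past corrections, and a response time $T_S$. Put $\rho=1/T_M$ and $\gamma=1/T_S$, and fix any $K\ge r$.

Let $Z=[X_{t-T_L},\dots,X_{t-1}]/\sqrt{T_L}$, and let $Z_K$ be its best rank-$K$ approximation. The LH-PCA estimate for day $t$ is

$$S_t=Z_KZ_K^\top+\hat\nu^2,$$

where $\hat\nu$ is diagonal and $\hat\nu_{ii}$ is the larger of one and the norm of row $i$ of $Z-Z_K$.

Start from $\hat\Sigma_{T+1}=S_{T+1}$. After observing $z_t$, compute

$$\Sigma_t^+=\hat\Sigma_t+\gamma\,(z_t^2-1)\,\frac{\hat\Sigma_t\omega_t\omega_t^\top\hat\Sigma_t}{\omega_t^\top\hat\Sigma_t\omega_t}. \tag{3}$$

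Obtain $\bar\Sigma_t$ from $\Sigma_t^+$ by raising every eigenvalue below one to one. Then set

$$\hat\Sigma_{t+1}^{-1}=(1-\rho)\,\bar\Sigma_t^{-1}+\rho\,S_{t+1}^{-1}. \tag{4}$$

Step (3) applies an exponentially weighted update to the variance of the portfolio that was held. It passes the change to each stock through the stock's predicted beta on that portfolio. Step (4) lets old corrections fade into the current LH-PCA estimate.

### 4.3 Theoretical Basis of Z-Score Feedback

The first result links the error in the matrix to the volatility ratio.

**Proposition 4** (Exploiting an error uses it up). *Let $u_t=1+\gamma(z_t^2-1)$ with $0<\gamma\le1/24$. Then*

$$L(\Sigma_t,\Sigma_t^+)-L(\Sigma_t,\hat\Sigma_t)=\mathrm{VR}_t^2\,(u_t^{-1}-1)+\log u_t. \tag{5}$$

*Under Definition 2, the expectation of (5) given $\mathcal G_t$ is at most $-\gamma(\mathrm{VR}_t-1)^2+C\gamma^2$.*

*Proof.* See Section A. □

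The second result bounds the error that is available to be exploited. Define

$$\Delta^2=\max_{0\le t-s\le T_L}\mathbf E\|\theta_t-\theta_s\|_F^2,\qquad \kappa=\frac{KN}{T_L}+\Delta^2.$$

Splitting the increments into predictable and martingale parts shows that, under Assumption 3,

$$\Delta^2\le2\eta_1^2T_L^2+2\eta_2^2T_L. \tag{6}$$

**Proposition 5** (Stein's loss of LH-PCA). *Under Definition 2, suppose that $r\le K$ and $8K\le T_L\le T\le N$. Then $\mathbf E\,L(\Sigma_t,S_t)\le C\kappa$ on every test day.*

*Proof.* See Section A. □

The quantity $\kappa$ need not be small, and PCA need not recover the factors. Feedback requires only that $\kappa$ be small relative to the number of days over which it is spent.

**Theorem 6** (A bound for every portfolio rule). *Let Assumption 3 and the conditions of Proposition 5 hold. Suppose that $T_S\ge24$ and $1\le T_M\le\min\{T,1/(8\zeta)\}$, and put*

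$$B=\frac{\kappa}{T_M}+\eta_1^2T_M+\eta_2^2.$$

*For every portfolio rule and every run $\mathcal I$ of at least $T_M$ consecutive test days, the model (3)–(4) satisfies*

$$\frac1{|\mathcal I|}\sum_{t\in\mathcal I}\mathbf E(\mathrm{VR}_t-1)^2\le C\Big(\frac1{T_S}+T_SB\Big).$$

*In addition, $\mathbf E\,L(\Sigma_t,\hat\Sigma_t)\le CT_M(T_S^{-2}+B)$ on every test day.*

*Proof.* See Section A. □

One might hope to do better when the factor is strong, the optimizer is known, and the investor has no private information. The next theorem rules this out.

**Theorem 7** (A bound for every risk model). *There are absolute constants $c>0$ and $T_0$ such that the following holds whenever $T_0\le T\le N$ and $\eta_1,\eta_2\ge0$. There is a deterministic, fully invested rule $\omega_t=\omega_t(X_1,\dots,X_{t-1})$ against which every risk model has*

$$\mathrm{SOR}\ge c\min\{1,\mathcal R\}$$

*in some market satisfying Definition 2 and Assumption 3. The risk model may be designed for this rule. The market has one factor, loadings in $[1/2,3/2]$, $\mu_t=1$ and $\nu_t=\mathbf I$.*

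*Proof.* See Section A. □

The rule holds the equally weighted index plus a long-short position. It places that position on a pattern in the loadings for which the data cannot yet distinguish a true positive from a false one. We do not claim that the rule is computationally efficient.

Together, the two theorems give our main result.

**Corollary 8** (The exact order of second-order risk). *Fix $K$ and $M$. Consider all markets satisfying Definition 2 and Assumption 3 with $r\le K$ and $\zeta=M/T$, where $T_0\le T\le N$. There are constants $c_0,c,C>0$, depending only on $K$ and $M$, such that $\mathcal R\le c_0$ implies*

$$c\,\mathcal R\ \le\ \inf_{\text{risk models}}\ \sup_{\text{markets, rules}}\ \mathrm{SOR}\ \le\ C\,\mathcal R.$$

*The upper bound is attained by (3)–(4) with*

$$T_L=\min\big\{T,\lfloor(N/\eta_1^2)^{1/3}\rfloor\big\},\qquad T_M=\frac{T_L}{8M},\qquad T_S=\frac1{\mathcal R}. \tag{7}$$

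*Along any sequence with $T_0\le T\le N$, the minimax SOR tends to zero if and only if $T/\sqrt N\to\infty$, $N^{1/4}\eta_1\to0$ and $\eta_2\to0$.*

*Proof.* See Section A. □

Feedback is essential to this rate. The next result applies to plain LH-PCA, to eigenvalue and eigenvector shrinkage, and to responsive covariance adjustments computed from returns.

**Proposition 9** (The cost of ignoring the portfolios). *Let $N$ be sufficiently large and $T\ge1$. Suppose that $\hat\Sigma_t$ depends only on past returns and independent randomness. Then there are a static one-factor market and a fully invested rule, tailored to that market, for which $\mathrm{SOR}\ge c\min\{1,N/T\}$.*

*Proof.* See Section A. □

A single published matrix can also serve many investors. Suppose that $J\ge2$ rules submit portfolios $\omega_t^j$, with Z-scores $z_t^j$ and volatility ratios $\mathrm{VR}_t^j$. Define

$$h(z)=e^{-3z^2/2}-\tfrac{3\sqrt2}{4}\,e^{-z^2/2}.$$

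After the submissions on day $t$, draw one investor $j$ with probability proportional to $\exp\big(\sqrt{\log J/T}\,\sum_{T<s<t}h(z_s^j)\big)$. Use that investor's portfolio in (3).

**Corollary 10** (Many investors and actual volatility). *Under the conditions and tuning of Corollary 8 with $\mathcal R\le c_0$, put $\mathcal R_J=\mathcal R+\sqrt{\log J/T}$. The following hold for every $j$, with $C$ depending on $K$ and $M$.*

*(a) $T^{-1}\sum_t\mathbf E\min\{1,(\mathrm{VR}_t^j-1)^2\}\le C\mathcal R_J$.*

*(b) Suppose that $\omega_t^1$ minimizes predicted variance over a set containing $\omega_t^j$. For $0<\delta\le1$, the expected fraction of test days with $\sigma(\omega_t^1,\Sigma_t)>(1+\delta)\,\sigma(\omega_t^j,\Sigma_t)$ is at most $C\mathcal R_J/\delta^2$.*

*Proof.* See Section A. □

ARK observe that a lower VR can come with a higher realized volatility. Part (b) removes this trade-off as $\mathcal R_J\to0$. If the GMVPs of competing methods are submitted as well, the GMVP of the feedback model is nearly as safe as each of them on almost all days.

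### 4.4 Tuning Parameters

The number of factors need not be estimated. Any upper bound $K$ will do, and it enters the optimized bound of Theorem 6 only through $\sqrt K$. The choice (7) does use bounds on $\eta_1$ and $\eta_2$. We do not address adaptation to unknown drift.

If $\eta_1=0$, then (7) uses the whole history whatever the value of $\eta_2$. The stale loadings contribute an error of order $\eta_2^2T_L$ to $\kappa$, but that error is spent over a number of days proportional to $T_L$.

ARK's simulations use mean-reverting loadings. Suppose that $\theta_t$ is stationary and

$$\theta_{t+1}-\bar\theta=(1-k)(\theta_t-\bar\theta)+\xi_{t+1},$$

where $\xi_t$ is a martingale difference with $\mathbf E\|\xi_t\|_F^2\le\eta_2^2$. Let $1/T\le k\le1$ and $\zeta\le k/8$. Then $\mathbf E\|\theta_t-\bar\theta\|_F^2\le\eta_2^2/k$, so we may take $\eta_1^2=k\eta_2^2$, and $\Delta^2\le4\eta_2^2/k$. With $T_M=1/k$, Theorem 6 gives

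$$\mathrm{SOR}\le C\Big(\sqrt{kKN/T_L}+\eta_2\Big),$$

where $1/T_S$ is set equal to the quantity in parentheses, assumed to be at most $1/24$. This bound improves with $T_L$ even after the window has outlasted the memory of the loadings.

## 5 Conclusion

In the Gaussian dynamic factor model studied here, with $T\le N$ and a bounded number of factors, worst-case second-order risk can be removed exactly when the three terms of (1) vanish. Factor strength does not enter the rate. The long history limits how much error the model contains, and Z-score feedback limits how often an optimizer can use it. Correlated idiosyncratic returns, fast common volatility regimes, the sharp dependence on a growing number of factors, and empirical performance remain open.

## References

Anderson, R. M., Kim, B., and Ryu, D. (2025). Long-History PCA in a dynamic factor model with weak loadings. Working paper, version of May 15.

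Bai, J. and Ng, S. (2023). Approximate factor models with weaker loadings. *Journal of Econometrics*, 235:1893–1916.

Bates, B. J., Plagborg-Møller, M., Stock, J. H., and Watson, M. W. (2013). Consistent factor estimation in dynamic factor models with structural instability. *Journal of Econometrics*, 177:289–304.

Bienstock, D., Jeong, M., Shukla, A., and Yun, S.-Y. (2019). Robust streaming PCA. arXiv:1902.03223.

Byrd, R. H. and Nocedal, J. (1989). A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM Journal on Numerical Analysis*, 26:727–739.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Davis, J. V., Kulis, B., Jain, P., Sra, S., and Dhillon, I. S. (2007). Information-theoretic metric learning. *Proceedings of ICML*.

Ding, Y., Li, Y., and Zheng, X. (2021). High dimensional minimum variance portfolio estimation under statistical factor models. *Journal of Econometrics*, 222:502–515.

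El Karoui, N. (2010). High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints: Risk underestimation. *Annals of Statistics*, 38:3487–3566.

Elder, S. (2016). Challenges in Bayesian adaptive data analysis. arXiv:1604.02492.

Goldberg, L., Papanicolaou, A., and Shkolnik, A. (2022). The dispersion bias. *SIAM Journal on Financial Mathematics*, 13:521–550.

Gurdogan, H. and Shkolnik, A. (2024). The quadratic optimization bias of large covariance matrices. arXiv:2410.03053.

Halko, N., Martinsson, P.-G., and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Review*, 53:217–288.

Hardt, M. and Rothblum, G. N. (2010). A multiplicative weights mechanism for privacy-preserving data analysis. *Proceedings of FOCS*.

Hébert-Johnson, Ú., Kim, M. P., Reingold, O., and Rothblum, G. N. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. *Proceedings of ICML*.

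Herbster, M. and Warmuth, M. K. (1998). Tracking the best expert. *Machine Learning*, 32:151–178.

Marchant, N. G. and Rubinstein, B. I. P. (2024). Adaptive data analysis for growing data. arXiv:2405.13375.

Menchero, J., Orr, D. J., and Wang, J. (2011). The Barra US Equity Model (USE4): Methodology notes. MSCI.

Shepard, P. (2009). Second order risk. arXiv:0908.2455.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Tzikas, A. E., Candès, E. J., Hastie, T., Boyd, S. P., Kochenderfer, M. J., and Kahn, R. N. (2026). Enhancing a risk model by adding transient statistical factors. arXiv:2605.12977.

Wang, Y.-X., Lei, J., and Fienberg, S. E. (2016). A minimax theory for adaptive data analysis. arXiv:1602.04287.

---

# Electronic Companion

## A Proofs

**Proof of Proposition 4.** Drop the time index, and put $V=\mathrm{VR}^2$ and $y=z^2-1$. The rank-one inversion and determinant formulas give

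$$(\Sigma^+)^{-1}=\hat\Sigma^{-1}+(u^{-1}-1)\frac{\omega\omega^\top}{\omega^\top\hat\Sigma\omega},\qquad \det\Sigma^+=u\det\hat\Sigma.$$

This proves (5). Given $\mathcal G_t$, we have $\mathbf Ez^2=V$ and $\mathbf Ez^4=3V^2$.

Suppose that $V\le8$. We have $\log u\le\gamma y$, $u^{-1}-1=-\gamma y+\gamma^2y^2/u$ and $u\ge1/2$. Hence (5) is at most $-\gamma(V-1)y+2V\gamma^2y^2$, whose mean is at most $-\gamma(V-1)^2+C\gamma^2$. Since $|V-1|\ge|\mathrm{VR}-1|$, the claim follows.

Suppose that $V>8$. From $u\ge(1-\gamma)(1+\gamma z^2)$ we get

$$u^{-1}-1\le2\gamma-\frac{\gamma z^2}{1+\gamma z^2}.$$

By the Cauchy–Schwarz inequality,

$$\mathbf E\frac{z^2}{1+\gamma z^2}\ge\frac{V^2}{\mathbf E[z^2(1+\gamma z^2)]}=\frac1{V^{-1}+3\gamma}\ge4.$$

Also $\mathbf E\log u\le\gamma V$. The mean of (5) is therefore at most $-2\gamma V+\gamma V\le-\gamma(\mathrm{VR}-1)^2$. □

**Lemma 11** (Properties of Stein's loss). *Let $\Sigma,S\succeq\mathbf I$, $D=S^{-1}-\Sigma^{-1}$ and $L=L(\Sigma,S)$.*

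*(a) For $\Sigma'\succ0$, $L(\Sigma',S)=L+L(\Sigma',\Sigma)+\operatorname{tr}[D(\Sigma'-\Sigma)]$.*

*(b) If $\Sigma=AA^\top$ and $S=\tilde A\tilde A^\top$ with $A,\tilde A$ of equal size, then $L\le4\|A-\tilde A\|_F^2$.*

*(c) If $\Sigma=AA^\top$, then $\|DA\|_F^2\le4L$.*

*(d) If $\Gamma\in\mathbb R^{N\times r}$, $\Gamma\Gamma^\top\preceq\Sigma$ and $H$ is symmetric, then $|\operatorname{tr}(D\Gamma H\Gamma^\top)|\le\|H\|(2L+r)$.*

*(e) For $\Phi,\Phi',\nu^2\succ0$, $L(\Lambda\Phi'\Lambda^\top+\nu^2,\Lambda\Phi\Lambda^\top+\nu^2)\le L(\Phi',\Phi)$.*

*(f) For any $S'\succ0$, raising its eigenvalues below one to one does not increase $L(\Sigma,S')$.*

*Proof.* Let $m_j$ be the eigenvalues of $Q=\Sigma^{1/2}S^{-1}\Sigma^{1/2}$, and let $\ell(m)=m-1-\log m$. Then $L=\sum_j\ell(m_j)$, and

$$(\sqrt m-1)^2\le\ell(m)\le\ell(m)+\ell(1/m)=(\sqrt m-1/\sqrt m)^2. \tag{8}$$

(a) Expand both sides.

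(b) The singular values of $S^{-1/2}A$ are $\sqrt{m_j}$, and those of $S^{-1/2}\tilde A$ all equal one. Singular values are 1-Lipschitz in the Frobenius norm (Mirsky's inequality), so $\sum_j(\sqrt{m_j}-1)^2\le\|A-\tilde A\|_F^2$. Exchanging $\Sigma$ and $S$ gives the same bound for $\sum_j(1/\sqrt{m_j}-1)^2$. Now use (8).

(c) Since $\mathbf I\preceq2(S^{-1}+\Sigma^{-1})^{-1}$,

$$\|DA\|_F^2\le2\operatorname{tr}\big[\Sigma^{1/2}D(S^{-1}+\Sigma^{-1})^{-1}D\Sigma^{1/2}\big]=2\sum_j\frac{(m_j-1)^2}{m_j+1}\le4\sum_j(\sqrt{m_j}-1)^2\le4L.$$

(d) The trace equals $\operatorname{tr}[(Q-\mathbf I)UHU^\top]$ with $U=\Sigma^{-1/2}\Gamma$ and $\|U\|\le1$. By von Neumann's trace inequality, its absolute value is at most $\|H\|$ times the sum of the $r$ largest $|m_j-1|$. Moreover, $|m-1|\le(\sqrt m-1)^2+2|\sqrt m-1|\le2\ell(m)+1$.

(e) Multiplying by $\Lambda$ and adding independent $\mathcal N(0,\nu^2)$ noise cannot increase Kullback–Leibler divergence.

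(f) An eigenvalue $s$ of $S'$ with unit eigenvector $v$ contributes $v^\top\Sigma v/s+\log s$ to the loss. This is decreasing on $(0,1]$ because $v^\top\Sigma v\ge1$. □

**Proof of Proposition 5.** Condition on the parameter path, put $n=T_L$, and let $s$ range over the window. Write $Z=\Lambda_tF+E_0+E_1$, where $\sqrt nF$, $\sqrt nE_0$ and $\sqrt nE_1$ have columns

$$\mu_sf_s,\qquad \nu_t\varepsilon_s,\qquad (\Lambda_s-\Lambda_t)\mu_sf_s+(\nu_s-\nu_t)\varepsilon_s.$$

*Step 1: the fitted matrices.* The matrix $R=Z_K-\Lambda_tF$ has rank at most $2K$. The optimality of $Z_K$ gives $\|R\|_F^2\le2\langle R,E_0+E_1\rangle$, and hence

$$\|R\|_F\le2\sqrt{2K}\,\|E_0\|+2\|E_1\|_F.$$

Let $e_i$ be the norm of row $i$ of $E_0$. We have $Z-Z_K=E_0+E_1-R$, and the floor at one can only move $\hat\nu_{ii}$ closer to $(\nu_t)_{ii}$. Therefore

$$\Psi:=\|R\|_F^2+\|\hat\nu-\nu_t\|_F^2\le C\Big(K\|E_0\|^2+\|E_1\|_F^2+\sum_i\big(e_i-(\nu_t)_{ii}\big)^2\Big).$$

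Standard Gaussian moment bounds apply to each term. The $L^2$ norm of $\|E_0\|^2$ is at most $C(N+n)/n$. That of each summand in the last sum is at most $C/n$. That of the squared length of column $s$ of $E_1$ is at most $C\|\theta_s-\theta_t\|_F^2/n$. Since $n\le N$,

$$(\mathbf E\Psi^2)^{1/2}\le C\Big(\frac{KN}n+\frac1n\sum_s\|\theta_s-\theta_t\|_F^2\Big). \tag{9}$$

*Step 2: the factor covariance.* Put $\Phi=FF^\top$ and $\Sigma^\circ=\Lambda_t\Phi\Lambda_t^\top+\nu_t^2$. Lemma 11(b), applied to $[\Lambda_tF,\nu_t]$ and $[Z_K,\hat\nu]$, gives $L(\Sigma^\circ,S_t)\le4\Psi$.

Next, $\Sigma_t-\Sigma^\circ=\Gamma H\Gamma^\top$ with $\Gamma=\Lambda_t\Phi^{1/2}$ and $H=\Phi^{-1/2}\mu_t^2\Phi^{-1/2}-\mathbf I$. We have $\|H\|\le1+M^2\|\Phi^{-1}\|$. By (8), $L(\mu_t^2,\Phi)\le rM^2\|\Phi^{-1}\|+\operatorname{tr}\Phi$. Parts (a), (d) and (e) of Lemma 11 now yield

$$L(\Sigma_t,S_t)\le C(1+\|\Phi^{-1}\|)(\Psi+r)+\operatorname{tr}\Phi. \tag{10}$$

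*Step 3: the inverse moment.* Since $\mu_s\succeq\mathbf I$, the matrix $\sqrt nF$ has the law of $G+G'$, where $G$ is standard Gaussian and $G'$ is independent of $G$. Choose $O\in\mathbb R^{n\times(n-r)}$, depending only on $G'$, with orthonormal columns and $G'O=0$. Then $n\Phi\succeq(GO)(GO)^\top$, and $GO$ is standard Gaussian.

By Halko et al. (2011, Proposition 10.4), for $p\ge4$ and $x\ge1$, the pseudoinverse of an $r\times(r+p)$ standard Gaussian matrix has norm above $ex\sqrt{r+p}/(p+1)$ with probability at most $x^{-(p+1)}$. Taking $p=n-2r\ge n/2\ge4$ gives $\mathbf P(\|\Phi^{-1}\|>4e^2x^2)\le x^{-5}$. Thus $\mathbf E\|\Phi^{-1}\|^2\le C$.

Apply the Cauchy–Schwarz inequality to (10), using (9), $\mathbf E\operatorname{tr}\Phi\le rM^2$ and $r\le KN/n$. Averaging over the parameter path completes the proof. □

**Proof of Theorem 6.** Let $\mathcal H_t$ be $\mathcal G_t$ enlarged by the shocks of day $t$. We first bound the effect of one day's parameter change on $L(\cdot,S)$, for an $\mathcal H_t$-measurable $S\succeq\mathbf I$ with $\mathbf EL(\Sigma_t,S)<\infty$.

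*Step 1: factor variances move.* Put $\Sigma'=\Lambda_t\mu_{t+1}^2\Lambda_t^\top+\nu_t^2$. By Lemma 11(e), (8) and $\mu_t,\mu_{t+1}\succeq\mathbf I$,

$$L(\Sigma',\Sigma_t)\le\|\mu_{t+1}^2-\mu_t^2\|_F^2.$$

The right side has mean at most $\eta_2^2+r\zeta^2$. In Lemma 11(a), take the expectation of the trace term given $\mathcal H_t$. Then apply part (d) with $\Gamma=\Lambda_t$ and $H=\mathbf E_t\mu_{t+1}^2-\mu_t^2$. Since $\zeta\le\rho/8$,

$$\mathbf EL(\Sigma',S)\le(1+\rho/4)\,\mathbf EL(\Sigma_t,S)+\eta_2^2+r\rho. \tag{11}$$

*Step 2: loadings and idiosyncratic volatilities move.* Put $A=[\Lambda_t\mu_{t+1},\nu_t]$ and $A+\Xi=[\Lambda_{t+1}\mu_{t+1},\nu_{t+1}]$. Let $D=S^{-1}-\Sigma'^{-1}$, so that $D\preceq\mathbf I$. Parts (a) and (b) of Lemma 11 give

$$L(\Sigma_{t+1},S)\le L(\Sigma',S)+2\langle DA,\Xi\rangle+5\|\Xi\|_F^2.$$

Let $\bar\Xi=\mathbf E(\Xi\mid\mathcal H_t,\mu_{t+1})$. The independence in Definition 2 gives $\mathbf E\|\bar\Xi\|_F^2\le M^2\eta_1^2$. Also $\mathbf E\|\Xi\|_F^2\le M^2(\eta_1^2+\eta_2^2)$. The matrix $DA$ is determined by $\mathcal H_t$ and $\mu_{t+1}$, and part (c) gives

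$$2\langle DA,\bar\Xi\rangle\le\frac\rho4L(\Sigma',S)+\frac{16}\rho\|\bar\Xi\|_F^2.$$

Consequently,

$$\mathbf EL(\Sigma_{t+1},S)\le(1+\rho/4)\,\mathbf EL(\Sigma',S)+C(\eta_1^2/\rho+\eta_2^2). \tag{12}$$

*Step 3: the recursion.* Put $a_t=\mathbf EL(\Sigma_t,\hat\Sigma_t)$ and $x_t=\mathbf E(\mathrm{VR}_t-1)^2$. Proposition 5 gives $a_{T+1}\le C\kappa$. Proposition 4 and Lemma 11(f) give

$$0\le\mathbf EL(\Sigma_t,\bar\Sigma_t)\le a_t-\gamma x_t+C\gamma^2. \tag{13}$$

By (4), convexity and Proposition 5,

$$a_{t+1}\le(1-\rho)\,\mathbf EL(\Sigma_{t+1},\bar\Sigma_t)+C\rho\kappa.$$

Apply (11) and (12) with $S=\bar\Sigma_t$. Since $(1-\rho)(1+\rho/4)^2\le1-\rho/2$ and $r\le\kappa$, we obtain

$$a_{t+1}\le(1-\rho/2)\,a_t-\frac\gamma2x_t+C(\gamma^2+B). \tag{14}$$

By (13), this also holds on the last day if we set $a_{2T+1}=0$.

Dropping $x_t$ and iterating gives $a_t\le CT_M(\gamma^2+B)$, which is the second claim. Summing (14) over $\mathcal I$ then gives

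$$\frac\gamma2\sum_{t\in\mathcal I}x_t\le C(T_M+|\mathcal I|)(\gamma^2+B),$$

which is the first. □

The lower bounds use three elementary facts.

*Two variances.* Suppose that $v_1\ge(1+\delta)v_0$ with $0<\delta\le1$. Comparing a variance forecast with $\sqrt{v_0v_1}$ shows that

$$|\mathrm{VR}-1|\ge1-(1+\delta)^{-1/4}\ge\delta/8, \tag{15}$$

either for all true variances at least $v_1$, or for all true variances at most $v_0$.

*A code.* For each $d$ there is a set $\mathcal Q_d\subset\{\pm d^{-1/2}\}^d$ with at least $e^{d/8}$ elements and pairwise inner products at most $1/2$. Indeed, by Hoeffding's inequality, each chosen vector excludes at most a fraction $e^{-d/8}$ of the cube.

*Long-short portfolios.* For $x\in\mathbb R^m$ with $2m\le N$, define $\Pi x\in\mathbb R^N$ by $(\Pi x)_{2i-1}=-(\Pi x)_{2i}=x_i/\sqrt2$, with all other entries zero. The map $\Pi$ is an isometry, and $\mathbf 1^\top\Pi=0$. Consider a one-factor market with unit volatilities and loadings $\mathbf 1+\Pi\beta$. For a unit vector $x$, the fully invested portfolio $\mathbf 1/N+\Pi x$ has variance

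$$1+N^{-1}+(1+\langle x,\beta\rangle)^2. \tag{16}$$

For $0<a\le1$, the value of (16) at $\langle x,\beta\rangle=a$ is at least $1+a/5$ times its value at any $\langle x,\beta\rangle\in[-a,a/2]$.

**Lemma 12** (Learning passes through ambiguity). *Let $d\ge200$, let $q$ be uniform on $\mathcal Q_d$, and observe $\sqrt u\,q+G$, where $G\sim\mathcal N(0,\mathbf I_d)$ is independent of $q$. Call the observation ambiguous if $u\in[d/200,64d]$ and some codeword has posterior probability in $[1/4,3/4]$. Then*

$$\int_0^\infty\mathbf P_u(\text{ambiguous})\,du\ge1/30.$$

*Proof.* Use the same $(q,G)$ for every $u$, and let $\pi(u)$ be the posterior probability of the true codeword. Its log-odds are

$$\lambda(u)=-\log\sum_{q'\ne q}\exp\Big(\sqrt u\,\langle q'-q,G\rangle-\frac u2\|q'-q\|^2\Big),$$

where $1\le\|q'-q\|\le2$. The event $\|G\|\le2\sqrt d$ has probability at least $3/4$. On this event, $|\lambda'(u)|\le\|G\|/\sqrt u+2\le31$ for $u\ge d/200$. At $u=64d$ each exponent is at most $-16d$ and there are at most $2^d$ terms, so $\lambda(64d)\ge\log3$.

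At $u=d/200$, the mutual information between $q$ and the observation is at most $u/2$. Fano's inequality, applied to a draw from the posterior, gives

$$\mathbf E\pi(u)\le\frac{u/2+\log2}{d/8}\le\frac1{16}.$$

Hence $\lambda(d/200)\le-\log3$ with probability at least $3/4$.

With probability at least $1/2$, therefore, $\lambda$ crosses $[-\log3,\log3]$ at speed at most 31. The observation is then ambiguous on a set of $u$ of measure at least $2\log3/31\ge1/15$. Fubini's theorem finishes the proof. □

**Proof of Theorem 7.** It suffices to give a separate construction for each term of $\mathcal R$ and to use the one for the largest term. Throughout, $r=1$, $\mu_t=1$ and $\nu_t=\mathbf I$.

*Step 1: one episode.* Let $c_1\le1/384$ be a small absolute constant, fixed in Step 3. For an integer $W$ with $W_0\le W\le N$, put

$$d=\lfloor c_1\min\{\sqrt N,W\}\rfloor,\qquad b=384d/W\le1.$$

The absolute constant $W_0$ is taken large enough that $d\ge200$. Given amplitudes $a_1,\dots,a_d\in[0,\sqrt b]$, draw $q_1,\dots,q_d$ independently and uniformly from $\mathcal Q_d$. Set

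$$\beta=(a_1q_1,\dots,a_dq_d)\in\mathbb R^{d^2},\qquad \Lambda_s=\mathbf 1+\varphi_s\Pi\beta\quad(1\le s\le2W),$$

where either $\varphi_s\equiv1$ or $\varphi_s=\min\{s/W,1\}$. The loadings lie in $[1/2,3/2]$, and $\|\beta\|^2\le384d^2/W$.

The return $X_s$ decomposes into

$$g_s=\mathbf 1^\top X_s/N=f_s+\mathbf 1^\top\varepsilon_s/N,\qquad Y_s=\Pi^\top X_s=\varphi_s\beta f_s+\Pi^\top\varepsilon_s,$$

and a remainder that is pure noise. The three noise components are independent.

Let $\mathbf P^*$ be the law obtained by replacing $f_s$ with $g_s$ in the equation for $Y_s$. For any amplitudes, the Kullback–Leibler divergence between the two joint laws of codewords and returns is at most

$$\frac12\sum_{s\le2W}\|\beta\|^2\,\mathbf E(f_s-g_s)^2\le\frac{384d^2}N\le384c_1^2.$$

By Pinsker's inequality, their total variation distance is at most $14c_1$.

*Step 2: some block is ambiguous.* Fix $t\in(W,2W]$ and put $I_t=\sum_{s<t}\varphi_s^2g_s^2$. Under $\mathbf P^*$ and given $g$, the statistic $I_t^{-1/2}\sum_{s<t}\varphi_sg_sY_s$ is sufficient for the codewords. Its $d$ blocks are independent observations of the kind in Lemma 12, with $u_j=a_j^2I_t$.

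The mean of $I_t$ lies in $[W/3,4W]$ and its variance is at most $16W$. For large $W_0$, we thus have $W/6\le I_t\le6W$ with probability at least $1/2$.

Temporarily draw the $a_j^2$ independently and uniformly from $[0,b]$. Given such a value of $I_t$, the $u_j$ are independent and uniform on $[0,bI_t]$, where $64d\le bI_t\le2304d$. By Lemma 12, the blocks are independently ambiguous, each with probability at least $1/(69120d)$. Some block is therefore ambiguous with $\mathbf P^*$-probability at least

$$p=\tfrac12\big(1-e^{-1/69120}\big).$$

We can now fix nonrandom amplitudes for which this probability, averaged over $t\in(W,2W]$, is at least $p$. This choice does not involve the risk model.

*Step 3: the rule.* On day $t$, the rule computes the $\mathbf P^*$-posteriors from past returns. It selects the first ambiguous block $j$, and the first codeword $\hat q$ whose posterior probability in that block lies in $[1/4,3/4]$. It holds $\mathbf 1/N+\Pi x$, where $x$ equals $\hat q$ in block $j$ and zero elsewhere. If no block is ambiguous, and on all days outside $(W,2W]$, it holds $\mathbf 1/N$.

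If $q_j=\hat q$, then $\langle x,\beta\rangle=a_j$. Otherwise $\langle x,\beta\rangle\in[-a_j,a_j/2]$. Under $\mathbf P^*$, each case has probability at least $1/4$ given all the information of the risk model. By (15) and (16), $|\mathrm{VR}_t-1|\ge a_j/40$ with conditional probability at least $1/4$. Ambiguity also implies $a_j^2\ge d/(200I_t)$.

The probability $p$ in Step 2 was obtained on the event $I_t\le6W$, so we may include this event when fixing the amplitudes. On it, $a_j^2\ge d/(1200W)$. Choose $c_1$ with $14c_1\le p/8$. Under the true law, the probability that $(\mathrm{VR}_t-1)^2\ge cd/W$ is then at least $p/8$ on average over $t$. Every risk model therefore satisfies

$$\frac1W\sum_{t=W+1}^{2W}\mathbf E(\mathrm{VR}_t-1)^2\ge c\min\{1,\sqrt N/W\}. \tag{17}$$

The argument is unaffected by side information that is independent of the episode.

*Step 4: the history term.* Take $W=T$ and $\varphi_s\equiv1$. The loadings are constant in time, and (17) gives $\mathrm{SOR}\ge c\min\{1,\sqrt N/T\}$.

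*Step 5: the trend term.* Let $\eta_1>0$, put $W=\max\{W_0,\lceil(N/\eta_1^2)^{1/3}\rceil\}$, and take $T_0\ge9W_0$. If $W>T/9$, then $N^{1/6}\eta_1^{2/3}\le18\sqrt N/T$, and Step 4 suffices.

Otherwise, fill the testing period with as many episodes of $3W$ days as fit. Each episode uses fresh codewords and the profile $\varphi_s=\min\{s/W,1,3-s/W\}$. Outside the episodes, $\Lambda_t=\mathbf 1$. The daily change in the loadings is at most

$$\|\beta\|/W\le\sqrt{N/W^3}\le\eta_1.$$

Each realization of the codewords thus gives a deterministic path satisfying Assumption 3. Earlier data are independent of the current episode, so (17) applies to every middle third. The middle thirds cover at least one sixth of the test days. Averaged over the codewords, and hence for some realization,

$$\mathrm{SOR}\ge c\min\{1,\sqrt N/W\}\ge c\min\{1,N^{1/6}\eta_1^{2/3}\}.$$

*Step 6: the martingale term.* Reducing $\eta_2$ if necessary, assume that $\eta_2\le1/4$. By Step 4, we may also assume that $\eta_2\ge\sqrt N/T\ge T^{-1/2}$. Put $W=\lfloor1/(4\eta_2)\rfloor$, and fill the testing period with episodes of $2W$ days. Assign a different stock to each episode, which is possible because $T\le N$.

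All loadings start at one. During the first $W$ days of its episode, the assigned stock has loading $1+\eta_2U_s$, where $U_s$ is a simple random walk. Afterwards its loading is frozen. The loading stays in $[3/4,5/4]$, and Assumption 3 holds with no predictable drift. The rule holds this stock alone during the last $W$ days of the episode, and $\mathbf 1/N$ on other days.

By the Paley–Zygmund and Kolmogorov inequalities, the event

$$|U_W|\ge\sqrt W/2,\qquad\max_{s\le W}|U_s|\le4\sqrt W$$

has probability at least $3/16-1/16=1/8$. Reveal to the risk model the factor returns and the path of the walk up to its overall sign. On this event, the Kullback–Leibler divergence between the laws of the episode under the two signs is at most $64\eta_2^2W^2\le4$. The two error probabilities of any test therefore sum to at least $e^{-4}/2$ (Tsybakov, 2009, Lemma 2.6).

The two possible variances are $1+(1\pm\delta)^2$ with $\delta=\eta_2|U_W|$, and their ratio is at least $1+\delta$. Comparing the forecast with their geometric mean is a test of the sign. When this test errs, $|\mathrm{VR}_t-1|\ge\delta/8$, as in (15). Thus $\mathbf E(\mathrm{VR}_t-1)^2\ge c\eta_2^2W\ge c\eta_2$ on a constant fraction of the test days. □

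**Proof of Corollary 8.** Theorem 7 gives the lower bound.

Under (7), $T_L\ge\lfloor\sqrt N/\mathcal R\rfloor\ge\sqrt N/(2\mathcal R)$. For small $c_0$, we therefore have $T_L\ge8K$, $T_M\ge1$ and $T_S\ge24$. Also $T_M\le T/(8M)=1/(8\zeta)$. By (6) and $\eta_1^2T_L^3\le N$,

$$B\le C\big(N/T_L^2+\eta_1^2T_L+\eta_2^2\big)\le C\big(N/T_L^2+\eta_2^2\big)\le C\mathcal R^2.$$

Theorem 6, applied to the whole testing period, gives $\mathrm{SOR}\le C\mathcal R$. The last statement follows because the lower bound $c\min\{1,\mathcal R\}$ holds for every value of $\mathcal R$. □

**Proof of Proposition 9.** Put $d=\lfloor N/2\rfloor$ and $a^2=\min\{1,N/T\}/64$. Consider the static markets with unit volatilities and loadings $\mathbf 1+a\Pi q$, where $q$ is uniform on $\mathcal Q_d$.

Say that a matrix *fits* $q$ if, in market $q$, it gives $|\mathrm{VR}-1|<a/40$ for all the portfolios $\mathbf 1/N+\Pi q'$ with $q'\in\mathcal Q_d$. By (15) and (16), a matrix fits at most one codeword.

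Even when the factor returns are revealed, the mutual information between $q$ and $2T$ days of returns is at most $Ta^2\le N/64$. By Fano's inequality, $\hat\Sigma_t$ fits the true codeword with probability at most $(N/64+\log2)/(d/8)$, which is at most $1/2$ for large $N$.

For some fixed $q$, the published matrix therefore fails to fit on at least half of the test days in expectation. In that market, let the rule choose the listed portfolio with the largest $|\mathrm{VR}_t-1|$. This choice does not affect later forecasts, so $\mathrm{SOR}\ge(a/40)^2/2$. □

**Proof of Corollary 10.** For $z\sim\mathcal N(0,V)$,

$$\bar h(V):=\mathbf Eh(z)=(1+3V)^{-1/2}-\tfrac{3\sqrt2}4(1+V)^{-1/2}.$$

Its derivative is

$$\bar h'(V)=\tfrac12(1+3V)^{-3/2}\Big[\tfrac{3\sqrt2}4\Big(\frac{1+3V}{1+V}\Big)^{3/2}-3\Big].$$

The bracket has positive derivative and vanishes at $V=1$. Thus $\bar h$ is bounded, decreases to a nondegenerate minimum at one, and increases afterwards. It follows that

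$$c\min\{1,(\sqrt V-1)^2\}\le\bar h(V)-\bar h(1)\le C(\sqrt V-1)^2. \tag{18}$$

Let $p_{ti}$ be the selection probabilities. Since $h$ is bounded, the exponential weights bound (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) gives, on every path and for every $j$,

$$\sum_th(z_t^j)\le\sum_t\sum_ip_{ti}\,h(z_t^i)+C\sqrt{T\log J}.$$

Take expectations, subtract $T\bar h(1)$ from both sides, and use (18). Writing $j_t$ for the selected investor, we get

$$c\sum_t\mathbf E\min\{1,(\mathrm{VR}_t^j-1)^2\}\le C\sum_t\mathbf E(\mathrm{VR}_t^{j_t}-1)^2+C\sqrt{T\log J}.$$

The selected portfolios form a portfolio rule, so Corollary 8 bounds the sum on the right by $CT\mathcal R$. This proves (a).

For (b), minimality gives

$$\frac{\sigma(\omega_t^1,\Sigma_t)}{\sigma(\omega_t^j,\Sigma_t)}\le\frac{\mathrm{VR}_t^1}{\mathrm{VR}_t^j}.$$

The right side is at most $1+\delta$ when both volatility ratios are within $\delta/3$ of one. Markov's inequality and (a) complete the proof. □
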